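# Distribution-Free RMS Bounds for Leave-One-Out in Least-Squares Linear Discriminant Analysis, on Average over Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the root-mean-square (RMS) deviation between the leave-one-out estimate and the actual misclassification error of linear discriminant analysis with estimated covariance matrix. The classifier uses the least-squares cut-off, and the labeled training points are independent and identically distributed. If the sample size is Poisson with mean $n$, the RMS is at most $8n^{-1/4}+2(p+1)/n$ for every distribution in dimension $p$. Without regularization, the worst-case RMS has exact order $\min\{1,n^{-1/4}+p/n\}$. The dimension enters only through the number of training points of high leverage. With a fixed ridge parameter $\lambda>0$, we remove the dimension altogether. For sample size uniform between $n$ and $2n$, the RMS is $O(n^{-1/4}\ln^{3/2}(n+D^2/\lambda))$, where $D$ is the radius of a ball containing all but $n^{-2}$ of the feature distribution. No density, margin or label-noise condition is required. An example shows that the last bound can fail at an individual sample size.

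**Index Terms**

Linear discriminant analysis, Error estimation, Leave-one-out, RMS, Distribution-free bounds, Regularization, Leverage

## I. INTRODUCTION

Linear discriminant analysis (LDA) goes back to Fisher [1] and Anderson [2], and its error has been estimated by leave-one-out at least since Lachenbruch and Mickey [3]. The accuracy of this estimate has mostly been studied in Gaussian models. For a known covariance matrix, Zollanvari, Braga-Neto and Dougherty [4] approximated its RMS and concluded that the RMS vanishes when dimension and sample size grow proportionally. They also identified two gaps. One was the case of an estimated covariance matrix. The other was the absence of a distribution-free RMS bound for LDA, which led them to use a bound for the histogram rule as a substitute.

Distribution-free bounds for leave-one-out are classical for local, potential function and histogram rules [5]–[7]. For the last two, the RMS has order $n^{-1/4}$. For linear rules, Vapnik-Chervonenkis theory controls resubstitution [7], [8], and Kearns and Ron [9] transfer such bounds to leave-one-out under stability hypotheses. These bounds are no smaller than order $\sqrt{p/n}$. The dimension-free bounds of Bousquet and Elisseeff [10] for regularized rules concern Lipschitz losses, so they do not estimate the misclassification error itself. Results in the proportional regime assume a Gaussian or similar model for the features [11]–[14].

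Here we address both gaps for LDA with the least-squares cut-off, averaging over the sample size. For Poisson sample size with mean $n$, the worst-case RMS of leave-one-out for the unregularized rule has exact order
$$\min\{1,\;n^{-1/4}+p/n\}.$$
Thus as many as $n^{3/4}$ features can be used without changing the order. For the ridge-regularized rule, with sample size uniform between $n$ and $2n$, the rate $n^{-1/4}$ holds in every dimension, up to a factor polylogarithmic in $n$ and in the squared radius of the data divided by the ridge parameter. This covers the setting, common in genomics, of many more features than sample points with arbitrary dependence among them. To our knowledge, no bound of either form was previously available.

The classical approach requires that deleting a training point rarely change a prediction. We need only that two points rarely change *each other's* prediction. We establish this through an algebraic property of least squares: two training points can never reverse the signs of each other's weights.

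Section II defines the classifier, and Section III the performance criteria. Section IV studies the deletion of one point, and Section V of two. Section VI states the RMS bounds and the matching examples, and Section VII concludes. The proofs are collected in the appendices.

## II. LINEAR DISCRIMINANT ANALYSIS AND ERROR ESTIMATION

Let $z_j=(\mathbf x_j,y_j)$, $j=1,\dots,N$, be independent with an arbitrary common distribution $P$ on $\mathbb R^p\times\{-1,1\}$. Label $+1$ denotes class 0 and label $-1$ denotes class 1. For fixed $\lambda\ge0$, let $f(\mathbf x)=b+\mathbf w^T\mathbf x$ minimize
$$\sum_{j=1}^N\big(y_j-f(\mathbf x_j)\big)^2+\lambda\|\mathbf w\|^2. \tag{1}$$
If the minimizer is not unique, take the one with smallest $\|\mathbf w\|$. For an empty sample put $f=0$. The classifier assigns $\mathbf x$ to class 0 exactly when $f(\mathbf x)>0$.

This is the regression form of LDA [1]. Let $n_0,n_1\ge1$ be the class counts, $\bar{\mathbf x}_0,\bar{\mathbf x}_1$ the class means, and $S$ the within-class scatter matrix. If $\hat\Sigma=(S+\lambda I)/N$ is invertible, the Sherman-Morrison formula shows that $f(\mathbf x)>0$ exactly when
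$$\Big(\mathbf x-\frac{\bar{\mathbf x}_0+\bar{\mathbf x}_1}2\Big)^T\hat\Sigma^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1)>\frac12\Big(\frac{n_1}{n_0}-\frac{n_0}{n_1}\Big). \tag{2}$$
The left side is Anderson's statistic with estimated covariance. The cut-off equals $\sinh\ln(n_1/n_0)$. It vanishes for equal class counts and differs from the plug-in Bayes cut-off $\ln(n_1/n_0)$ by a third-order term. Our results are for this cut-off.

The actual error $\epsilon$ is the probability, given the sample, of misclassifying a new point. Let $\ell_j$ indicate that $z_j$ is misclassified by the rule trained without it, with the same $\lambda$. The leave-one-out estimator is
$$\hat\epsilon=\frac1N\sum_{j=1}^N\ell_j,$$
with $\hat\epsilon=0$ if $N=0$. The fitted values have the form $H\mathbf y$, where $H$ is the hat matrix, and $H_{jj}$ is the *leverage* of $z_j$.

The analysis is carried out for *kernel rules*. Given a positive semidefinite kernel $K$, put
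$$\mathbf K=(K(\mathbf x_j,\mathbf x_k))_{j,k},\quad Q=(I+\mathbf K)^{-1}=I-H,\quad f(\mathbf x)=\mathbf k_{\mathbf x}^TQ\mathbf y, \tag{3}$$
where $\mathbf k_{\mathbf x}=(K(\mathbf x,\mathbf x_j))_j$. Such a rule chooses class 0 when $f(\mathbf x)>t$, for a fixed $t\in[0,1/4)$. Rule (1) is obtained from $K(\mathbf x,\mathbf x')=\beta+\mathbf x^T\mathbf x'/\lambda$ by letting $\beta\to\infty$, and then $\lambda\to0$ in the unregularized case.

## III. CRITERIA FOR PERFORMANCE OF ERROR ESTIMATION

Write $\mathrm{RMS}_N^2=E[(\hat\epsilon-\epsilon)^2]$ for a sample of fixed size $N$, and define
$$\overline{\mathrm{RMS}}_n^{\,2}=\sum_{N\ge0}e^{-n}\frac{n^N}{N!}\,\mathrm{RMS}_N^2 .$$
This is the mean-square deviation when the sample size is Poisson with mean $n$. Up to an absolute constant, it also bounds the average of $\mathrm{RMS}_N^2$ over $n\le N\le n+\sqrt n$. Throughout, $c$ and $C$ denote positive absolute constants.

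A Poisson sample $\eta$ is a Poisson process with intensity $\mu=nP$. The Mecke formula [15, Ch. 4] states that
$$E\sum_jh(z_j,\eta-z_j)=E\int h(z,\eta)\,\mu(dz). \tag{4}$$
The same formula holds for ordered pairs of distinct sample points, with a double integral on the right.

A superscript $(k)$ means that a quantity is recomputed without $z_k$, and $\Delta_kF=F-F^{(k)}$. We call $v_j$ a *point statistic* if $v_j=u(z_j,\eta-z_j)$ for a measurable function $u$. The next lemma is the standard duality and isometry for the Kabanov-Skorokhod integral [16].

*Lemma 1:* Let $v_j$ be a bounded point statistic, and put $\delta(v)=\sum_jv_j-\int u(z,\eta)\mu(dz)$. For every bounded statistic $F$,
$$E[F\delta(v)]=E\sum_j(\Delta_jF)v_j,\qquad E[\delta(v)^2]=E\sum_jv_j^2+E\sum_{j\ne k}\Delta_kv_j\,\Delta_jv_k .$$

*Proof:* See Appendix A. ∎

Call an ordered pair $(j,k)$, $j\neq k$, *reciprocal* if $\Delta_k\ell_j\,\Delta_j\ell_k\ne0$, and let $T$ count these pairs. Since $n(\hat\epsilon-\epsilon)=\delta(\ell)+(n-N)\hat\epsilon$, Lemma 1 gives
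$$\overline{\mathrm{RMS}}_n\le\frac{\sqrt{n+E[T]}+\sqrt n}{n}. \tag{5}$$

## IV. FIRST-ORDER ANALYSIS

### A. Previous Work

The method of Rogers, Devroye and Wagner [5]–[7] bounds the mean-square deviation through the probability that one deletion changes a prediction. For LDA this cannot give a worst-case RMS below order $(p/n)^{1/4}$. Indeed, indicator features turn (1) into a histogram rule with $p$ cells, and with equally likely cells and fair labels that probability has order $\sqrt{p/n}$. The recently announced $O(d\sqrt n)$ bound on the average sensitivity of degree-$d$ polynomial threshold functions [17] does not avoid the problem, because the degree here grows with $p$.

Our starting point is the familiar proof that a monotone Boolean function has total influence at most $\sqrt n$ [18]. One multiplies each difference by its sign, integrates by parts and applies the Cauchy-Schwarz inequality. For LDA the signs depend on the sample, and this dependence must be controlled.

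### B. Deletion Formulas

Fix a kernel rule and a test point $\mathbf x$. Define
$$\mathbf e=Q\mathbf y,\quad r_j=\frac{e_j}{Q_{jj}},\quad \mathbf g=Q\mathbf k_{\mathbf x},\quad s_j=\operatorname{sgn}g_j,\quad R_{jk}=\frac{Q_{jk}}{\sqrt{Q_{jj}Q_{kk}}},$$
with $\operatorname{sgn}0=0$. Thus $g_j$ is the weight of $y_j$ in $f(\mathbf x)$. Since $0\prec Q\preceq I$,
$$\sum_kQ_{jk}^2\le Q_{jj}\le1,\qquad\sum_{k\ne j}Q_{jk}^2\le\frac14,\qquad|R_{jk}|<1\quad(j\ne k). \tag{6}$$

Block inversion gives the usual deletion formulas (see, e.g., [19]):
$$Q^{(k)}_{ij}=Q_{ij}-\frac{Q_{ik}Q_{jk}}{Q_{kk}},\qquad\Delta_ke_j=\frac{Q_{jk}}{Q_{kk}}e_k,\qquad\Delta_kg_j=\frac{Q_{jk}}{Q_{kk}}g_k, \tag{7}$$
$$r_j=y_j-f^{(j)}(\mathbf x_j),\qquad\Delta_kr_j=\frac{Q_{jk}}{Q_{jj}}r_k^{(j)},\qquad\Delta_kf(\mathbf x)=g_kr_k. \tag{8}$$

### C. Pivotal Points

The following lemma contains the algebraic property announced in the Introduction.

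*Lemma 2:* For every kernel rule, every sample and all $j\ne k$,
$$\Delta_ks_j\,\Delta_js_k=0,\qquad(\Delta_ks_j)\,s_kR_{jk}=|\Delta_ks_j|\,|R_{jk}|. \tag{9}$$
Consequently, for a Poisson sample, a statistic $|F|\le1$ and a bounded point statistic $a_j$,
$$\Big(E\sum_j(\Delta_jF)s_ja_j\Big)^2\le E\sum_ja_j^2+E\sum_{j\ne k}\Big(|\Delta_ka_j||\Delta_ja_k|+2|\Delta_ks_j||a_j||\Delta_ja_k|\Big). \tag{10}$$

*Proof:* See Appendix A. ∎

Let $F_{\mathbf x}$ equal $1$ if $f(\mathbf x)>t$ and $-1$ otherwise. Call $k$ *pivotal for* $\mathbf x$ if $\Delta_kF_{\mathbf x}\ne0$. By (8), whenever $a_k$ has the sign of $r_k$,
$$\sum_k(\Delta_kF_{\mathbf x})s_ka_k=2\sum_{k\text{ pivotal}}|a_k|. \tag{11}$$
Put $\varphi(u)=u/(1+u^2)$.

*Lemma 3:* For every kernel rule, distribution and test point, a Poisson sample with mean size $n$ satisfies
$$E\sum_{k\text{ pivotal}}Q_{kk}|\varphi(e_k)|\le3\sqrt{n/2}.$$

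*Proof:* See Appendix B. ∎

Thus, in any dimension, the expected number of pivotal points is $O(\sqrt n)$ among those with a residual of order one and leverage bounded away from one.

## V. SECOND-ORDER ANALYSIS

Lemma 3 gives little information about points with very small or very large residuals. The next lemma shows that a reciprocal pair contains a point with a moderate residual, unless $|R_{jk}|$ is large.

*Lemma 4:* For a kernel rule, suppose that $(j,k)$ is reciprocal, $Q_{kk}\ge Q_{jj}$ and $|R_{jk}|\le1/8$. Then, in the sample without $z_j$, the point $k$ is pivotal for $\mathbf x_j$ and
$$\frac12\le|r_k^{(j)}|\le\frac32,\qquad Q_{kk}^{(j)}\ge\frac{63}{64}Q_{kk}.$$

*Proof:* See Appendix C. ∎

## VI. RMS BOUNDS

### A. Bounds in Terms of Leverage and Dimension

Let $B_q$ be the number of sample points with leverage at least $1-q$.

*Theorem 1:* Consider rule (1) with any fixed $\lambda\ge0$, or any kernel rule, and let the sample size be Poisson with mean $n$. For every distribution and every $0<q\le1/2$,
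$$\overline{\mathrm{RMS}}_n\le\frac4{q\,n^{1/4}}+\frac{\sqrt{E[B_q^2]}}n. \tag{12}$$
In particular, rule (1) in dimension $p$ satisfies
$$\overline{\mathrm{RMS}}_n\le\frac8{n^{1/4}}+\frac{2(p+1)}n. \tag{13}$$

*Proof:* See Appendix C. ∎

### B. Regularized LDA in Arbitrary Dimension

Regularization keeps the leverages away from one. We have $1/Q_{jj}=\min\{\mathbf u^T(I+\mathbf K)\mathbf u:u_j=1\}$. Take $\mathbf u$ to be the difference of the $j$th and $k$th coordinate vectors. For the kernel $\beta+\mathbf x^T\mathbf x'/\lambda$, this gives
$$1/Q_{jj}\le2+\|\mathbf x_j-\mathbf x_k\|^2/\lambda\qquad(k\ne j), \tag{14}$$
uniformly in $\beta$. If the features lie in a set of diameter $\sqrt{A\lambda}$, then $B_q\le1$ for $q<1/(2+A)$, and (12) yields
$$\overline{\mathrm{RMS}}_n\le4(2+A)n^{-1/4}+1/n. \tag{15}$$

Averaging over a wider range of sample sizes makes the dependence on $\lambda$ logarithmic.

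*Theorem 2:* Consider rule (1) with fixed $\lambda>0$, in any dimension, and let $n\ge2$ be an integer. Suppose that some ball of radius $D$ contains the feature vector with probability at least $1-n^{-2}$. Then
$$\Big(\frac1n\sum_{N=n+1}^{2n}\mathrm{RMS}_N^2\Big)^{1/2}\le\frac{C\ln^{3/2}(n+D^2/\lambda)}{n^{1/4}}.$$

*Proof:* See Appendix D. ∎

If the features have finite total variance $V$, one may take $D^2=n^2V$. The bound then tends to zero whenever $\ln(1+V/\lambda)=o(n^{1/6})$, so an extremely small ridge suffices.

### C. Lower Bounds

*Theorem 3:* The following statements hold for rule (1).

(a) For all integers $n,p\ge1$, there are a distribution in dimension $p$ and a number $\lambda_0>0$ such that
$$\mathrm{RMS}_N\ge c\min\{1,n^{-1/4}+p/n\}$$
for all $n\le N\le2n$ and $0\le\lambda\le\lambda_0$.

(b) For every $N\ge4$ and $\lambda>0$, there is a distribution in dimension $N^2$, with $\|\mathbf x\|^2\le\lambda N$, for which $\mathrm{RMS}_N\ge c$.

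*Proof:* See Appendix E. ∎

For $\lambda=0$, Theorem 1 and part (a) give
$$\sup_P\overline{\mathrm{RMS}}_n\asymp\min\{1,\;n^{-1/4}+p/n\}. \tag{16}$$
Part (a) also shows that the dependence on $\lambda$ cannot be removed from Theorem 2. Part (b) shows that its average over $N$ cannot be removed either.

### D. Asymptotic Performance and Sample Size

Let $n$ and $p$ grow together, as in the Raudys-Kolmogorov analysis of [4], but with arbitrary distributions and Poisson sample size. By (12), the RMS vanishes provided that $B_q/n\to0$ in mean square for $q=n^{-1/5}$. Failure of leave-one-out therefore requires a nonvanishing fraction of leverages close to one, and this fraction can be computed from the training data. If the coordinates are uniformly bounded, $p=O(n)$, and $\lambda$ is proportional to $n$, then (15) gives the rate $n^{-1/4}$ with no further assumption.

By (13), a target RMS $\rho$ is guaranteed when
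$$n\ge\max\{(16/\rho)^4,\;4(p+1)/\rho\}.$$
The constants are conservative, but (16) shows that the order $\rho^{-4}+p/\rho$ is necessary for the unregularized rule when $\rho$ is small.

## VII. CONCLUSION

For unregularized LDA with the least-squares cut-off and Poisson sample size, we have determined the order of the distribution-free RMS of leave-one-out in both sample size and dimension. With a ridge, and on average over sample sizes, the dimension is replaced by a logarithmic measure of conditioning.

Two restrictions remain. First, the results do not cover class counts fixed in advance. With $n_0=n_1$, equal priors and constant features, leave-one-out equals $1$ while the actual error is $1/2$. Second, the proofs use the exact deletion formulas of least squares. Whether the same bounds hold for the cut-offs $0$ and $\ln(n_1/n_0)$ is left open.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

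*Lemma 1.* By (4), both sides of the first identity equal
$$E\int[F(\eta+z)-F(\eta)]\,u(z,\eta)\,\mu(dz).$$
For the second, abbreviate $u=u(z,\eta)$, $u'=u(z',\eta)$, $u_+=u(z,\eta+z')$ and $u'_+=u(z',\eta+z)$. Expanding the square and applying the Mecke formula gives
$$E[\delta(v)^2]=E\sum_jv_j^2+E\iint(u_+u'_+-uu'_+-u_+u'+uu')\,d\mu\,d\mu .$$
The integrand is $(u_+-u)(u'_+-u')$. The Mecke formula for pairs converts the last term into $E\sum_{j\ne k}\Delta_kv_j\Delta_jv_k$.

*Lemma 2.* Put $\gamma_j=g_j/\sqrt{Q_{jj}}$. By (7), $s_j^{(k)}=\operatorname{sgn}(\gamma_j-R_{jk}\gamma_k)$. Suppose that $\Delta_ks_j\ne0$. Then $R_{jk}\gamma_k$ is nonzero and has the sign of $\Delta_ks_j$, which proves the second identity in (9). Moreover,
$$|\gamma_j|\le|R_{jk}||\gamma_k|<|\gamma_k|.$$
This cannot also hold with $j$ and $k$ exchanged, which proves the first identity.

Apply Lemma 1 to $v_j=s_ja_j$. The left side of (10) is $(E[F\delta(v)])^2\le E[\delta(v)^2]$. Now
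$$\Delta_kv_j=(\Delta_ks_j)a_j+s_j^{(k)}\Delta_ka_j .$$
In the product $\Delta_kv_j\Delta_jv_k$, the term containing both sign differences vanishes by (9). Bounding the other three terms in absolute value and summing gives (10).

## APPENDIX B
## PROOF OF LEMMA 3

Define
$$X_j=\sum_{k\ne j}|\Delta_ks_j|\,|Q_{jk}|\,Q_{kk},\qquad\xi=\frac1nE\sum_jX_j .$$
Since $X_j\le2N$, the number $\xi$ is finite. We derive one inequality and use it twice, first to bound $\xi$ in terms of itself.

*Step 1: the inequality.* Let $h_j$ be any point statistic satisfying $\Delta_kh_j=Q_{jk}h_k/Q_{kk}$, and put $a_j=Q_{jj}\varphi(h_j)$. We claim that, for $|F|\le1$,
$$\Big(E\sum_j(\Delta_jF)s_ja_j\Big)^2\le9E\sum_jh_j^2+2E\sum_jh_j\varphi(h_j)X_j. \tag{17}$$

The function $\varphi$ is 1-Lipschitz and $|\varphi(h)|\le|h|$. Writing $\Delta_ka_j=(\Delta_kQ_{jj})\varphi(h_j)+Q_{jj}^{(k)}\Delta_k\varphi(h_j)$, we obtain
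$$|\Delta_ka_j|\le\frac{|Q_{jk}|}{Q_{kk}}\big(|Q_{jk}||h_j|+Q_{jj}|h_k|\big). \tag{18}$$
Using $|Q_{jk}|\le\sqrt{Q_{jj}Q_{kk}}$ inside the parentheses,
$$|\Delta_ka_j||\Delta_ja_k|\le\frac{Q_{jk}^2\big(\sqrt{Q_{kk}}|h_j|+\sqrt{Q_{jj}}|h_k|\big)^2}{\sqrt{Q_{jj}Q_{kk}}}\le2Q_{jk}^2\Big(\frac{h_j^2}{Q_{jj}}+\frac{h_k^2}{Q_{kk}}\Big).$$
By (6), these terms sum to at most $4\sum_jh_j^2$.

Next, (18) with the indices exchanged gives
$$|\Delta_ks_j||a_j||\Delta_ja_k|\le2Q_{jk}^2|h_jh_k|+h_j\varphi(h_j)\,|\Delta_ks_j||Q_{jk}|Q_{kk}.$$
These terms sum to at most $2\sum_jh_j^2+\sum_jh_j\varphi(h_j)X_j$. Finally $a_j^2\le h_j^2$, so (10) implies (17).

The proof remains valid if every statistic is computed on $\eta+z_0$, for a fixed additional point $z_0$. The sums in Lemmas 1 and 2 then range over $\eta$ only, and omitting the index $0$ can only decrease the nonnegative sums bounded above.

*Step 2: the bound on $\xi$.* Work on $\eta+z_0$, and take $F=s_0$ and $h_k=Q_{0k}$. The required deletion rule holds by (7). Since $|Q_{0k}|\le1$, we have $|\varphi(Q_{0k})|\ge|Q_{0k}|/2$. By (9), $\sum_k(\Delta_ks_0)s_ka_k\ge X_0/2$. Hence (17) gives
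$$\frac14(E[X_0])^2\le E\sum_{k\ne0}Q_{0k}^2(9+2X_k).$$
Average over $z_0\sim P$. Jensen's inequality, (4) and (6) yield
$$\frac{\xi^2}4\le\frac1nE\sum_k\sum_{j\ne k}Q_{jk}^2(9+2X_k)\le\frac{9+2\xi}4.$$
Therefore $\xi\le1+\sqrt{10}<9/2$.

*Step 3: pivotal points.* Work on $\eta$, and take $F=F_{\mathbf x}$ and $h_j=e_j$. We have $\sum_je_j^2\le N$ and $0\le e_j\varphi(e_j)\le1$. The right side of (17) is thus at most $9n+2n\xi\le18n$. Identity (11) completes the proof.

## APPENDIX C
## PROOFS OF LEMMA 4 AND THEOREM 1

*Lemma 4.* The condition $\Delta_k\ell_j\ne0$ says that $k$ is pivotal for $\mathbf x_j$ in $\eta-z_j$. Also $Q_{kk}^{(j)}=Q_{kk}(1-R_{jk}^2)$. It remains to bound the residual.

Put $\omega_j=|\Delta_kr_j|$ and $\omega_k=|\Delta_jr_k|$. By reciprocity and (8), $y_j-t$ lies between $r_j$ and $r_j^{(k)}$, and $y_k-t$ lies between $r_k$ and $r_k^{(j)}$. Hence $|r_j^{(k)}|\le5/4+\omega_j$ and $|r_k^{(j)}|\le5/4+\omega_k$. Since $Q_{kk}\ge Q_{jj}$, we have $|Q_{jk}|/Q_{kk}\le|R_{jk}|$. Applying (8) twice,
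$$\omega_k\le\frac{|Q_{jk}|}{Q_{kk}}\Big(\frac54+\frac{|Q_{jk}|}{Q_{jj}}|r_k^{(j)}|\Big)\le\frac54|R_{jk}|+R_{jk}^2\Big(\frac54+\omega_k\Big).$$
Thus $\omega_k\le5/28<1/4$. The residual $r_k^{(j)}$ is within $\omega_k$ of $y_k-t$, whose absolute value lies in $[3/4,5/4]$. This proves the lemma.

*Theorem 1 for kernel rules.* At most $B_q^2$ ordered pairs have both $Q_{jj}\le q$ and $Q_{kk}\le q$. At the cost of a factor of two, we count only those remaining reciprocal pairs with $Q_{kk}\ge Q_{jj}$. For these, $Q_{kk}>q$.

By (6), the number of them with $|R_{jk}|>1/8$ is at most
$$\frac{64}q\sum_j\sum_{k\ne j}\frac{Q_{jk}^2}{Q_{jj}}\le\frac{64N}q.$$

Lemma 4 applies to each of the others. In the sample $\eta-z_j$, the point $k$ is pivotal for $\mathbf x_j$ and has weight
$$Q_{kk}^{(j)}|\varphi(e_k^{(j)})|\ge(Q_{kk}^{(j)})^2|\varphi(r_k^{(j)})|\ge\Big(\frac{63}{64}\Big)^2\frac25\,q^2\ge\frac38q^2 .$$
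Apply (4) to the index $j$, and then Lemma 3. The expected number of such pairs is at most
$$n\cdot\frac8{3q^2}\cdot3\sqrt{n/2}\le\frac{6n^{3/2}}{q^2}.$$
Altogether,
$$E[T]\le E[B_q^2]+\frac{128n}q+\frac{12n^{3/2}}{q^2}.$$

We may assume $qn^{1/4}\ge4$, since otherwise (12) is trivial. Then $129n/q\le2n^{3/2}/q^2$ and $n^{-1/2}\le1/(16qn^{1/4})$. Because $\sqrt{14}+1/16<4$, inequality (5) gives (12).

*Passage to rule (1).* As $\beta\to\infty$, and then as $\lambda\to0$ if needed, the discriminant and the hat matrix converge for every finite sample. For all but countably many $t$, the limiting discriminant at an independent test point equals $t$ with probability zero, at every sample size. For these $t$, both $\epsilon$ and $\hat\epsilon$ converge almost surely.

The count $B_q\le N$ is upper semicontinuous in $H$, so (12) passes to the limit for these $t$. The indicator of $f(\mathbf x)>t$ is right-continuous in $t$. The bound therefore holds for every $t\in[0,1/4)$, including $t=0$. Finally, $B_{1/2}\le2\operatorname{tr}H\le2(p+1)$, which gives (13).

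## APPENDIX D
## PROOF OF THEOREM 2

When leverages are close to one, the normalized matrix $R$ need not obey a bound like (6). We control it on average instead. For a positive semidefinite matrix $\Omega$, put
$$\|\Omega\|_*=\max_{|\sigma_j|\le1}\boldsymbol\sigma^T\Omega\boldsymbol\sigma .$$
The proof of the next lemma applies a random-section argument, in the spirit of the low-$M^*$ estimate [20], on a sequence of time scales.

*Lemma 5:* Let $\mathbf b_1,\dots,\mathbf b_M$, $M\ge2$, be linearly independent vectors with Gram matrix $\Gamma$. Give them independent marks $\theta_j$, uniform on $[0,1]$. Let $d_j(\tau)$ be the distance from $\mathbf b_j$ to the span of $\{\mathbf b_k:k\ne j,\ \theta_k\le\tau\}$. Let $\Omega(\tau)$ be the Schur complement in $\Gamma$ of the block $\{k:\theta_k\le\tau\}$, normalized to have unit diagonal. Suppose that $\Lambda\ge1$ and that, outside an event of probability $C_0M^{-2}$,
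$$d_j(1/8)\le e^\Lambda d_j(3/4)\quad\text{for all }j.$$
Then, with $C_1$ depending only on $C_0$,
$$\int_{1/4}^{3/4}E\|\Omega(\tau)\|_*\,d\tau\le C_1\Lambda M\ln^3M .$$

*Proof:* Put $m=\lceil2\log_2M\rceil$ and $\delta_i=2^{-i-3}$ for $0\le i\le m$. Let $J_0(\tau)$ contain all indices, and for $i\ge1$ define
$$J_i(\tau)=\{j:\ln d_j(\tau-2\delta_i)-\ln d_j(\tau-\delta_i)>1/m\}.$$
The function $\ln d_j$ is nonincreasing. Outside the exceptional event, the difference in this definition therefore has integral at most $\delta_i\Lambda$ over $\tau\in[1/4,3/4]$. Since $\delta_i\ge M^{-2}/16$, it follows that
$$\int_{1/4}^{3/4}E|J_i(\tau)|\,d\tau\le C_2\,m\,\delta_i\Lambda M\qquad(0\le i\le m), \tag{19}$$
with $C_2$ depending only on $C_0$.

Fix $\tau$. Let $\mathcal W$ be the set of vectors of norm at most one that are orthogonal to all $\mathbf b_k$ with $\theta_k\le\tau$. By duality,
$$\|\Omega(\tau)\|_*^{1/2}=\sup_{\mathbf w\in\mathcal W}\sum_{\theta_j>\tau}\frac{|\mathbf w^T\mathbf b_j|}{d_j(\tau)}.$$
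The probability of a mark in $(\tau-\delta_m,\tau]$ is at most $1/M$. Since $\|\Omega\|_*\le M^2$, this event contributes at most $M$ to the expectation.

Otherwise $d_j(\tau)=d_j(\tau-\delta_m)$. If $i$ is the largest index with $j\in J_i(\tau)$, then $d_j(\tau-\delta_i)\le e\,d_j(\tau)$. Hence
$$\|\Omega(\tau)\|_*^{1/2}\le e\sum_{i=0}^mS_i,\qquad S_i=\sup_{\mathbf w\in\mathcal W}\sum_{j\in J_i(\tau),\ \theta_j>\tau-\delta_i}|\mathbf w^T\mathbf u_{ij}|. \tag{20}$$
Here $\mathbf u_{ij}$ is the unit vector along the component of $\mathbf b_j$ orthogonal to all $\mathbf b_k$ with $\theta_k\le\tau-\delta_i$.

Condition on the marks that are at most $\tau-\delta_i$. This fixes the index set in $S_i$ and the vectors $\mathbf u_{ij}$. For the remaining indices, the indicators $\chi_j$ of $\theta_j\le\tau$ are independent Bernoulli variables with a common mean $\pi_i\ge\delta_i$. Since $\chi_j\mathbf w^T\mathbf u_{ij}=0$ for $\mathbf w\in\mathcal W$,
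$$\pi_iS_i\le\sup_{\|\mathbf w\|\le1}\sum_j(\pi_i-\chi_j)|\mathbf w^T\mathbf u_{ij}|.$$

Symmetrize with independent copies $\chi'_j$. The contraction inequality [21, Thm. 4.12] states that applying 1-Lipschitz functions vanishing at zero to the coefficients of a Rademacher process increases the $L^2$ norm of its absolute supremum by a factor of at most two. Conditionally, therefore,
$$\pi_i^2E[S_i^2]\le4E\Big\|\sum_j(\chi'_j-\chi_j)\mathbf u_{ij}\Big\|^2\le8\pi_i|J_i(\tau)|.$$
So $E[S_i^2]\le8E|J_i(\tau)|/\delta_i$. Squaring (20), applying the Cauchy-Schwarz inequality and using (19) proves the lemma. ∎

We now prove the theorem. Put $L=\ln(n+D^2/\lambda)$.

*Step 1: reductions.* Conditioning $P$ on the ball changes each $\mathrm{RMS}_N^2$, $N\le2n$, by $O(1/n)$. Indeed, the samples can be coupled to agree with probability at least $1-2/n$, and the error of any fixed classifier changes by at most $n^{-2}$. We therefore assume that all features lie in the ball.

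By the limiting argument of Appendix C, it suffices to treat the kernel $\beta+\mathbf x^T\mathbf x'/\lambda$, uniformly in $\beta$ and $t$. By (14), every sample with at least two points satisfies
$$1/\kappa\le Q_{jj}\le1,\qquad\kappa=2+4D^2/\lambda,\qquad\ln\kappa\le CL. \tag{21}$$

*Step 2: two uses of Lemma 5.* Draw a Poisson pool with mean size $4n$, and give its points independent uniform marks. For $\tau\in[1/4,1/2]$, the points with marks at most $\tau$ form a Poisson sample $\eta_\tau$ with mean size $\nu=4n\tau\in[n,2n]$. Let $R(\tau)$ be its matrix $R$.

Condition on the unmarked pool, which has size $M$ and kernel matrix $\mathbf K_0$. Pools with $M\le1$ contribute at most one to each norm below. We apply Lemma 5 in two ways.

- Take $\Gamma=I+\mathbf K_0$, and call the resulting matrix $\Omega(\tau)$. For distinct $j,k\notin\eta_\tau$, block inversion shows that $\Omega_{jk}(\tau)=-R_{jk}$, computed in $\eta_\tau+z_j+z_k$.
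- Take $\Gamma=(I+\mathbf K_0)^{-1}$, with marks $1-\theta_j$. By (7), the normalized Schur complement at time $1-\tau$ is $R(\tau)$.

In the first case $d_j^2$ is a value of $1/Q_{jj}$, and in the second it is a value of $Q_{jj}$. By (21), the hypothesis of Lemma 5 holds in both cases with $\Lambda=CL$, provided that at least two of the original marks lie below $1/8$. This fails with probability $O(M^{-2})$. Averaging over the pool gives
$$\int_{1/4}^{1/2}U(\tau)\,d\tau\le CnL^4,\qquad U(\tau):=E\|R(\tau)\|_*+E\|\Omega(\tau)\|_*. \tag{22}$$

*Step 3: two consequences.* For the sample $\eta_\tau$ and every test point,
$$E\sum_{j\ne k}R_{jk}^2\le\frac\pi2U(\tau),\qquad E\sum_{j\ne k}|\Delta_ks_j||R_{jk}|\le\frac12U(\tau). \tag{23}$$

For the first inequality, let $\boldsymbol\sigma$ be the sign vector of a centered Gaussian vector with covariance $R$. Then $E[\sigma_j\sigma_k]=(2/\pi)\arcsin R_{jk}$. Since $u\arcsin u\ge u^2$, we get $\|R\|_*\ge(2/\pi)\sum_{j,k}R_{jk}^2$.

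For the second, (9) gives
$$2\sum_{j\ne k}|\Delta_ks_j||R_{jk}|=\sum_{j\ne k}R_{jk}s_js_k-\sum_{j\ne k}R_{jk}s_j^{(k)}s_k^{(j)}.$$
The first sum on the right is at most $\|R(\tau)\|_*$. Apply the Mecke formula for pairs to $\eta_\tau$ and to the independent remainder of the pool. This yields
$$-E\sum_{j\ne k}R_{jk}s_j^{(k)}s_k^{(j)}=\Big(\frac\tau{1-\tau}\Big)^2E\sum_{j\ne k;\ j,k\notin\eta_\tau}\Omega_{jk}(\tau)\tilde s_j\tilde s_k,$$
where $\tilde s_j$ is the value of $s_j$ in $\eta_\tau+z_j$. The right side is at most $E\|\Omega(\tau)\|_*$, which proves (23).

*Step 4: pivotal points.* Fix $A>0$, and put $u_j=Ar_j\sqrt{Q_{jj}}$ and $a_j=\varphi(u_j)$. By (7),
$$u_j^{(k)}=\frac{u_j-R_{jk}u_k}{\sqrt{1-R_{jk}^2}}.$$
Also $|\varphi(u)-\varphi(u')|\le|u-u'|/\sqrt{1+u^2}$. Hence, when $|R_{jk}|\le1/2$,
$$|\Delta_ka_j|\le\min\Big\{1,\ \frac{2|R_{jk}||u_k|}{\sqrt{1+u_j^2}}+R_{jk}^2\Big\}.$$
Together with $|u_ja_j|\le1$, this implies
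$$|\Delta_ka_j||\Delta_ja_k|\le6R_{jk}^2,\qquad|a_j||\Delta_ja_k|\le3|R_{jk}|.$$
Both inequalities are trivial when $|R_{jk}|>1/2$. By (10), (11) and (23),
$$E\sum_{k\text{ pivotal}}|a_k|\le C\sqrt{n+U(\tau)}.$$

Suppose that $N\ge2$ and $1/2\le|r_k|\le3/2$. By (21), some $A=2^i$ with $0\le i\le\log_2(4\sqrt\kappa)$ gives $1\le|u_k|\le2$, and hence $|a_k|\ge2/5$. Summing over these $O(L)$ values of $A$,
$$E\,\#\{k\text{ pivotal}:1/2\le|r_k|\le3/2\}\le1+CL\sqrt{n+U(\tau)}. \tag{24}$$

*Step 5: conclusion.* By (23), the expected number of pairs with $|R_{jk}|>1/8$ is $O(U(\tau))$. Lemma 4, (4) and (24) bound the number of other reciprocal pairs. Thus (5) gives
$$\overline{\mathrm{RMS}}_\nu^{\,2}\le C\Big(\frac{U(\tau)}{n^2}+\frac Ln\sqrt{n+U(\tau)}\Big).$$
We may assume $L^3\le\sqrt n$, since otherwise the theorem is trivial. Then (22) and Jensen's inequality yield
$$\frac1n\int_n^{2n}\overline{\mathrm{RMS}}_\nu^{\,2}\,d\nu\le\frac{CL^3}{\sqrt n}.$$
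Finally, $\int_n^{2n}e^{-\nu}\nu^N/N!\,d\nu\ge c$ for $n<N\le2n$. This proves the theorem.

## APPENDIX E
## PROOF OF THEOREM 3

*Part (a): the term $n^{-1/4}$.* We use the classical majority-vote example [6], [7], recently studied for general cross-validation in [22]. Let the features be constant and the labels fair. Then $f$ is the mean label and $\epsilon=1/2$. If $n_0=\lceil N/2\rceil$, every left-out point is misclassified. This event has probability at least $c/\sqrt N$, so $\mathrm{RMS}_N\ge cN^{-1/4}$.

*Part (a): the term $p/n$.* Put $d=\min\{p,\lfloor n/2\rfloor\}$ and $m=d/4$. The preceding example suffices when $d$ is bounded, so let $d$ be large. Set all coordinates after the $d$th to zero. Give class 1 probability $m/n$, and define
$$\text{class 0: }\mathbf x=(\delta^d\zeta_1,\delta^{d-1}\zeta_2,\dots,\delta\zeta_d),\qquad\text{class 1: }\mathbf x=(\sqrt m+\zeta_1,\zeta_2,\dots,\zeta_d),$$
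where $\boldsymbol\zeta$ is standard Gaussian. Let $\lambda\le\delta^{2d}$. With probability tending to one as $d\to\infty$, uniformly in $n\le N\le2n$, we have $2\le n_1\le d$ and $n_0\ge d+2$. We work on this event.

First let $\delta\to0$, with all Gaussian variables fixed. Let $\mathbf w_*$ be supported on the first $n_1$ coordinates and satisfy $\mathbf w_*^T\mathbf x_j=1$ at every class-1 point. The function $1-2\mathbf w_*^T\mathbf x$ gives (1) the value $O(\delta^{2(d-n_1+1)})$, and the minimizer does at least as well.

The class-0 vectors $(1,\boldsymbol\zeta_j)$ have full rank. Their residuals therefore force $b\to1$ and $w_i=O(\delta^{i-n_1})$ for $i>n_1$. The class-1 residuals then force $\mathbf w\to-2\mathbf w_*$. The same argument applies after any one deletion. Consequently,
$$\hat\epsilon-\epsilon\longrightarrow\frac{n_1}N\hat\epsilon_*-\frac mn\epsilon_*. \tag{25}$$
Here $\epsilon_*$ is the probability that a new class-1 point has $\mathbf w_*^T\mathbf x<1/2$. Its leave-one-out version $\hat\epsilon_*$ interpolates with the first $n_1-1$ coordinates.

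Now consider any sequence with $d\to\infty$ and $N/n\to\gamma\in[1,2]$, so that $n_1/m\to\gamma$ in probability. Let $G$ be standard normal, with distribution function $\Phi$. We find the limiting laws of $\epsilon_*$ and $\hat\epsilon_*$.

The $n_1$ class-1 noise vectors, restricted to $\mathbb R^{n_1}$, determine a hyperplane $\mathbf a^T\boldsymbol\zeta=h$. With a random orientation, $\mathbf a$ is uniform on the unit sphere. It depends only on differences of the points, so it is independent of their mean, and $h\sim N(0,1/n_1)$. Since $\mathbf w_*=\mathbf a/(\sqrt m\,a_1+h)$,
$$\epsilon_*=\Phi\big(-|\sqrt m\,a_1+h|/2\big)+O(|h|)\ \Longrightarrow\ \Phi\Big(-\frac{|G|}{2\sqrt\gamma}\Big). \tag{26}$$

Next, form the $n_1\times(n_1-1)$ matrix of the first $n_1-1$ coordinates of the class-1 points, and let $\mathbf v$ be a nonzero left null vector. The interpolant that omits point $j$ takes the value $1-\mathbf v^T\mathbf 1/v_j$ at that point. It errs exactly when $\mathbf v^T\mathbf 1/v_j>1/2$.

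The first column of the matrix is $\mathbf c=\sqrt m\,\mathbf 1+\boldsymbol\zeta'$, with $\boldsymbol\zeta'$ standard Gaussian. Given $\mathbf c$, the line spanned by $\mathbf v$ is uniform in $\mathbf c^\perp$. We may therefore take
$$\mathbf v=\boldsymbol\zeta''-\frac{\mathbf c^T\boldsymbol\zeta''}{\|\mathbf c\|^2}\,\mathbf c,$$
with $\boldsymbol\zeta''$ an independent standard Gaussian vector. Then $\max_j|v_j-\zeta''_j|\to0$ in probability, so the empirical distribution function of the $v_j$ converges uniformly to $\Phi$. Moreover,
$$\mathbf v^T\mathbf 1=-\frac{\mathbf v^T\boldsymbol\zeta'}{\sqrt m}=-\frac{\boldsymbol\zeta''^T\boldsymbol\zeta'}{\sqrt m}+o_P(1)\ \Longrightarrow\ \sqrt\gamma\,G .$$
It follows that
$$\hat\epsilon_*\ \Longrightarrow\ \Phi(2\sqrt\gamma\,|G|)-\frac12. \tag{27}$$

The laws in (26) and (27) are different. As $u\downarrow0$, their probabilities of exceeding $1/2-u$ are $O(u)$ and $u^{1/(4\gamma)+o(1)}$, respectively. Hence $\hat\epsilon_*-\epsilon_*$ cannot tend to zero in probability along any such sequence.

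By compactness of $[1,2]$, the right side of (25) has root mean square at least $cm/n$, for all large $d$ and all $n\le N\le2n$. For given $n$ and $d$ there are finitely many such $N$. By Fatou's lemma, one sufficiently small $\delta$ works for all of them, with $\lambda_0=\delta^{2d}$. Choosing the better of the two examples proves (a).

*Part (b).* Put class 1 at the origin, with probability $1/N$. Let class 0 be uniform on the $N^2$ coordinate vectors, each multiplied by $\sqrt{\lambda(N-5/2)}$. With probability at least $1/(2e)$, the sample contains exactly one class-1 point and the other points are distinct.

On this event, minimizing (1) over $\mathbf w$ leaves
$$\frac{n_0}{N-3/2}(1-b)^2+(1+b)^2 .$$
At a class-0 location absent from the sample, $f=b$, and $b$ has the sign of $n_0-(N-3/2)$. This sign is positive for the full sample, where $n_0=N-1$, and negative after deleting any class-0 point. Thus $\epsilon\le2/N$ and $\hat\epsilon\ge1-1/N$, which proves (b).
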